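# Joint Estimation of Growing Graphical Models from High Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $n$ Gaussian graphical models of dimension $d$, one for each of $n$ ordered subjects, from $T$ dependent observations per subject. Smoothness across subjects is replaced by growth: the precision matrices increase in the Loewner order. The graph may change abruptly at every subject. With $s$ nonzero entries per row and total effective sample size $N$, the minimax squared error per subject and node is of order $(s\log d/N)^{2/3}$ in the main regime. If all graphs lie in one unknown sparse graph, it is of order $(s/N)^{2/3}+s\log d/N$. The first rate is attained by constrained maximum likelihood. The second is attained in polynomial time, given series of polylogarithmic effective length. The main tool is an inequality bounding the inner product of a Gaussian matrix with every sparse matrix by the nuclear norm of the latter, uniformly over sparsity patterns.

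## 1 Introduction

The conditional independence graph of a Gaussian vector is the pattern of nonzero entries of its precision matrix. For a single graph, estimation is well understood. With $N$ independent observations and $s$ nonzero entries per row, the optimal squared Frobenius error per node is of order $s\log d/N$ (Rothman et al., 2008; Cai et al., 2016).

When the graph varies along an ordering, such as age, some assumption must connect neighboring graphs. One line of work assumes smoothness and uses kernels (Zhou et al., 2010; Chen et al., 2013; Lu et al., 2018). Another assumes well separated change points (Kolar and Xing, 2012). Qiu et al. (2016) carried the kernel approach to ordered subjects who each supply a vector autoregressive (VAR) series. Assuming bounded derivatives of the covariance entries, they obtained the entrywise rate $\{\log d/(nT)\}^{1/4}$ plus a discretization term. The exponent improves to $1/3$ for independent observations.

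One of their simulation designs lies outside this theory. In their Setting 2, edges emerge one after another, and there may be more new edges than subjects. The derivatives then scale with the number of new edges, and every subject may be a change point. The design has another property, which their analysis does not use. Strengthening the edge between nodes $a$ and $a'$ adds a positive multiple of $(e_a-e_{a'})(e_a-e_{a'})^{\mathsf T}$ to the precision matrix, so that
$$\Omega_1\preceq\Omega_2\preceq\cdots\preceq\Omega_n .$$
How much strength can be borrowed across subjects from this order alone?

In this paper we determine the minimax rate. The whole sequence of networks is as hard to estimate as one scalar monotone function observed $N/(s\log d)$ times. This does not follow by treating entries separately. Growth implies that each entry has bounded variation, but under that condition alone the error is at least of order $s(\log d/N)^{2/3}$, which is also what an entrywise cube root rate gives. The matrix order saves a factor $s^{1/3}$. In particular, consistency needs only $N\gg s\log d$, as for a single graph.

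Order restricted estimation has a long history. Calvin and Dykstra (1991) computed maximum likelihood estimates of covariance matrices under Loewner constraints, but we know of no minimax rates for that problem, with or without sparsity. The exponent $2/3$ is classical for scalar monotone functions and functions of bounded variation (Mammen and van de Geer, 1997; Zhang, 2002). The matrix isotonic regression of Chatterjee et al. (2018) orders the entries of one matrix, which is a different constraint.

Our main inequality builds on an idea of Golovnev et al. (2018): sparse matrices of low rank are few, because a small number of sparse rows and columns determine them. Alon et al. (2020) combined this idea with the counting of polynomial patterns. We need a version for approximately low rank, and obtain it from the row and column selection methods of Boutsidis et al. (2014) and Boutsidis and Woodruff (2017).

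Section 2 gives the model and two estimators, and Section 3 states the results. Section 4 contains examples and Section 5 a discussion. All proofs are in the appendix.

## 2 The Model and Method

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\mathbf I$ for the identity. A matrix is *$s$-sparse* if each row and each column has at most $s$ nonzero entries. A *path* is a sequence $\Theta=(\Theta_1,\dots,\Theta_n)$ of symmetric $d\times d$ matrices. For paths, $\langle\Theta,\Theta'\rangle=\sum_i\operatorname{tr}(\Theta_i\Theta_i')$ and $\|\Theta\|^2=\langle\Theta,\Theta\rangle$.

Throughout, $d\ge2$ and $M\ge 2$. The letters $C,c$ denote absolute constants, and $\lesssim$ hides a factor depending only on $M$.

### 2.1 Model

Subjects $i=1,\dots,n$ are independent. Subject $i$ supplies $T$ observations of a stationary Gaussian VAR process,
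$$x_{it}=A_ix_{i(t-1)}+\epsilon_{it},\qquad x_{it}\sim N_d(0,\Sigma_i),\qquad \|A_i\|_2\le\rho<1 .$$
The transition matrices are unknown and need not be sparse or related to one another. The effective sample sizes are
$$T_*=\max\{1,T(1-\rho)\},\qquad N=nT_* .$$
We consider three conditions on $\Omega_i=\Sigma_i^{-1}$.

**(A1)** Each $\Omega_i$ is $s$-sparse, and $M^{-1}\mathbf I\preceq\Omega_i\preceq M\mathbf I$.

**(A2)** $\sum_{i<n}\|\Omega_{i+1}-\Omega_i\|_*\le Vd$.

**(A3)** The path is *growing*: $\Omega_1\preceq\cdots\preceq\Omega_n$.

Under (A3), the sum in (A2) equals $\operatorname{tr}(\Omega_n-\Omega_1)$. Hence (A1) and (A3) imply (A2) with $V=M$.

Let $\mathcal G(s,V)$ be the class of paths satisfying all three conditions, and let $\mathcal V(s,V)$ be the larger class satisfying (A1) and (A2). Let $\mathcal U(s)\subset\mathcal G(s,M)$ consist of the paths whose supports all lie in one unknown $s$-sparse pattern. This holds, for instance, when edges never disappear.

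The loss is
$$\mathcal L(\widehat\Omega,\Omega)=\frac1{nd}\sum_{i=1}^n\|\widehat\Omega_i-\Omega_i\|_F^2 .$$
We average over subjects because a subject located at a jump cannot borrow from either neighbor.

### 2.2 Method

Let $\widehat\Sigma_i=T^{-1}\sum_tx_{it}x_{it}^{\mathsf T}$. For a class $\mathcal C$ of paths, the first estimator maximizes the likelihood that ignores temporal dependence:
$$\widehat\Omega\in\operatorname*{argmin}_{\Theta\in\mathcal C}\sum_{i=1}^n\{\operatorname{tr}(\widehat\Sigma_i\Theta_i)-\log\det\Theta_i\}.\tag{2.1}$$
It has no bandwidth and does not use $\rho$. The program is convex when $s=d$, but not in general.

The second estimator runs in polynomial time. It uses the growth over a long interval to find the directions in which the path can move within that interval. Assume that $n$ is a power of two; otherwise list some subjects twice. A dyadic interval $I$ of level $j$ has length $n2^{-j}$. If $|I|\ge2$, the Haar coefficient of a path $Y$ is $Y_I=|I|^{-1/2}\sum_{i\in I}\pm Y_i$, with the plus sign on the right half.

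Let $\mathcal K$ be the convex set of growing paths with spectra in $[M^{-1},M]$. Extend $\Theta\in\mathcal K$ by $M^{-1}\mathbf I$ on the left and by $M\mathbf I$ on the right. Let $I^-$ and $I^+$ be the intervals of length $|I|$ just before and after $I$. With bars denoting averages, put
$$\Delta_I(\Theta)=\bar\Theta_{I^+}-\bar\Theta_{I^-}.$$

Given $k\ge1$ and a positive integer $b$, define a projector $Q_I$ for each $I$ of level $j$ with $|I|\ge2$:

- If $2^j<2^bk$, then $Q_I=0$.
- Otherwise, let $I^*\supset I$ be the dyadic interval of level $j-b$. Then $Q_I$ projects on the eigenvectors of $\Delta_{I^*}(\Theta)$ with eigenvalues at most $\lambda_j=M2^{j/2}k^{-3/2}$.

The operator $\mathcal P_\Theta$ keeps the mean of a path $Y$ and replaces each $Y_I$ by $Y_I-Q_IY_IQ_I$. It is an orthogonal projection. The operator $\mathcal T_\tau$ replaces the trajectory $y\in\mathbb R^n$ of each matrix entry by $(1-\tau/\|y\|_2)_+y$. Finally, $\Pi_{\mathcal K}$ is the Euclidean projection on $\mathcal K$.

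Starting from $\Theta_i=\mathbf I$, we perform the update
$$\Theta\leftarrow\Pi_{\mathcal K}\,\mathcal T_{\tau_l}\,\mathcal P_\Theta\big\{\Theta-M^{-2}(\widehat\Sigma^{[l]}-\Theta^{-1})\big\},\qquad l=1,\dots,L,\tag{2.2}$$
and call the result $\widetilde\Omega$. Inverses are taken subject by subject, and $\widehat\Sigma^{[l]}$ is computed from the $l$-th of $L$ separated time blocks. Each round needs $O(n)$ eigendecompositions and one semidefinite program.

Graphs are estimated by keeping the entries whose absolute value exceeds a threshold $\gamma$. For either estimator, the number of false edges and of missed edges of strength at least $2\gamma$ is at most $\mathcal L/\gamma^2$ per subject and node, on average.

## 3 Theoretical Properties

We begin with the inequality on which the analysis of (2.1) rests.

**Lemma 3.1.** *Let $G$ be a $d\times d$ matrix of independent standard normal variables. Then*
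$$\mathbb E\sup\{\langle G,X\rangle: X\text{ is }s\text{-sparse},\ \|X\|_*\le1\}\le C\sqrt{\min(s\log d,\,d)} .$$

For one fixed pattern, such a bound follows from the spectral norm of $G$ restricted to the pattern (Bandeira and van Handel, 2016). That argument fails when the pattern is free. Keeping only the positive entries of an $s\times s$ block already gives spectral norm of order $s$.

The next lemma transfers the inequality to the time series. Put
$$\ell=\min(s\log d,d)+\log n,\qquad \kappa=\ell/N,\qquad m=\lceil n\kappa\rceil,\qquad Z_i=\widehat\Sigma_i-\Sigma_i .$$

**Lemma 3.2.** *Assume (A1). Let $\zeta$ be the smallest number such that*
$$\Big|\sum_{i\in I}\langle Z_i,X\rangle\Big|\le\zeta\sqrt{\max(|I|,m)}\,\|X\|_*$$
*for all intervals $I$ and all symmetric $2s$-sparse $X$. Then $\mathbb E\zeta^2\le CM^2n\kappa$.*

The rates are expressed through
$$\psi(\kappa,V)=\min\{1,\ n\kappa,\ \kappa+(V\kappa)^{2/3}\}.$$

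**Theorem 3.3.** *Let $\widehat\Omega$ be given by (2.1). For all $n,T\ge1$ and $\Omega\in\mathcal C$:*

*(1) If $\mathcal C=\mathcal G(s,V)$, then $\mathbb E\mathcal L(\widehat\Omega,\Omega)\lesssim\psi(\kappa,V)$.*

*(2) If $\mathcal C=\mathcal V(s,V)$, then $\mathbb E\mathcal L(\widehat\Omega,\Omega)\lesssim\psi(\kappa,V)+V\kappa\log(2+n\kappa)$.*

The term $\kappa$ is the cost of one graph estimated from all the data, and $(V\kappa)^{2/3}$ is the cost of growth. The term $n\kappa$ is the cost of treating subjects separately. The theorem allows $T=1$, and it has no discretization term that persists as $T\to\infty$.

We turn to lower bounds. Let $\mathcal R(\mathcal C)$ be the minimax risk over $\Omega\in\mathcal C$ and all admissible transition matrices. For comparison, let $\mathcal E(s)$ be the class of paths that satisfy (A1) and in which each entry has total variation at most $M$. This class contains $\mathcal G(s,M)$, since $|X_{aa'}|\le(X_{aa}+X_{a'a'})/2$ for $X\succeq0$.

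**Theorem 3.4.** *Let $d\ge C$, $2\le s\le d$, $0\le V\le M$ and $\kappa_0=s\log(ed/s)/N$. Then:*

*(1) $\mathcal R\{\mathcal G(s,V)\}\gtrsim\psi(\kappa_0,V)$.*

*(2) $\mathcal R\{\mathcal U(s)\}\gtrsim\psi(s/N,1)+\min(1,\kappa_0)$.*

*(3) $\mathcal R\{\mathcal E(s)\}\gtrsim\min\{1,\ n\kappa_0,\ s^{1/3}\kappa_0^{2/3}\}$.*

Suppose that $n$ is at most polynomial in $d$, and that $s\le d^{1-c}$ or $s\ge cd$. Then $\kappa\asymp\kappa_0$, so Theorem 3.3(1) is sharp jointly in $n,T,d,s,V$ and $\rho$. Without sparsity, the main term is $(Vd/N)^{2/3}$. Part (3) shows that any argument using only the variation of the entries loses a factor $s^{1/3}$ in the main regime.

Lemma 3.1 contains the usual bound on sparse eigenvalues, which is believed to be hard to certify (Berthet and Rigollet, 2013). One might therefore expect efficient estimators to be slower. On $\mathcal U(s)$ they are not.

To tune (2.2), put $g=\log(ndT)$ and $L=\lceil2M^4g\rceil$. Use time blocks of lengths $T_l$, separated by gaps of length $\lfloor T/(2L)\rfloor$, where
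$$T_l=\Big\lfloor\frac T8\Big\{\frac1{(L-l+1)^2}+\frac1L\Big\}\Big\rfloor .$$
In round $l$, use $k=k_l$ and $\tau=\tau_l$, given by
$$\kappa_l=\frac{s}{nT_l(1-\rho)},\qquad k_l=\max(1,\kappa_l^{-1/3}),\qquad\tau_l^2=C_1\frac{\min(n,k_l)+g}{T_l(1-\rho)} .$$

**Theorem 3.5.** *There are $b,C_1,C_2$, depending only on $M$, such that if $T(1-\rho)\ge C_2\log^2(ndT)$, then for all $\Omega\in\mathcal U(s)$,*
$$\mathbb E\mathcal L(\widetilde\Omega,\Omega)\lesssim\psi(s/N,1)+\frac{s\log(ndT)}N .$$

This matches Theorem 3.4(2) when $nT$ is at most polynomial in $d$ and $s\le d^{1-c}$. The factor $\log d$ for locating the edges is then paid once and does not enter the cost of growth.

## 4 Examples

### 4.1 Sequentially Growing Edges

Let
$$\Omega_i=\tfrac14\mathbf I+\sum_{a<a'}w_{aa'}(i)\,(e_a-e_{a'})(e_a-e_{a'})^{\mathsf T},$$
with nonnegative, nondecreasing weights, as in Setting 2 of Qiu et al. (2016). Suppose the final graph has degrees below $s$ and weighted degrees at most $D$. Then $\Omega\in\mathcal U(s)$ with $M=\max(4,2D+1/4)$. The results apply however abruptly the edges appear, even when no two subjects have the same graph.

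### 4.2 Growing and Decaying Edges

If the weights may also decrease, (A2) holds with $V$ equal to $2/d$ times the sum of their total variations. Theorem 3.3(2) then applies under (A1).

### 4.3 Increments That Move Every Entry

Let $v_1,\dots,v_s$ be the normalized columns of a Hadamard matrix, and let $n=s+1$. Let $\Omega_i$ be block diagonal with blocks $\mathbf I+\sum_{a<i}v_av_a^{\mathsf T}$. This path is growing and has spectra in $[1,2]$. Nevertheless, all $s$ entries in each row of a block have total variation one. Thus the gain over $\mathcal E(s)$ does not come from a smaller variation of typical entries.

## 5 Discussion

The Loewner order alone allows strength to be borrowed across subjects, and we have found the minimax amount. For scalars, monotonicity bounds the total variation. For networks, it bounds the variation in nuclear norm, and Lemma 3.1 allows this bound and sparsity to be used together.

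Some questions remain. We have not optimized the dependence on $M$, and both estimators take $s$ and $M$ as inputs. The polynomial time guarantee requires a common pattern and series that are not very short. We do not know whether the rate over all of $\mathcal G(s,V)$ can be attained efficiently.

## A Proof of Lemma 3.1

We approximate $X$ at every rank by a matrix built from few of its rows and columns, and then count the approximants.

**Lemma A.1.** *Let $F\in\mathbb R^{d\times q}$ have full column rank, let $\Pi$ project on its range, and let $X\in\mathbb R^{d\times d}$. There is a diagonal $W\succeq0$ with at most $4q$ nonzero entries such that $F^{\mathsf T}WF$ is invertible and*
$$\|X-F(F^{\mathsf T}WF)^{-1}F^{\mathsf T}WX\|_F^2\le5\|X-\Pi X\|_F^2 .$$

*Proof.* We use the dual set spectral–Frobenius sparsification lemma of Boutsidis et al. (2014). It states that if $F^{\mathsf T}F=\mathbf I$, $E$ has $d$ rows, and $q<r\le d$, then some diagonal $W\succeq0$ with at most $r$ nonzero entries satisfies
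$$F^{\mathsf T}WF\succeq(1-\sqrt{q/r})^2\,\mathbf I,\qquad\|W^{1/2}E\|_F\le\|E\|_F .$$

The approximant depends on $F$ only through its range, so assume $F^{\mathsf T}F=\mathbf I$. Take $E=X-\Pi X$ and $r=4q$; if $4q>d$, take $W=\mathbf I$. The error equals $E-F(W^{1/2}F)^+W^{1/2}E$. These two terms are orthogonal, and the second has Frobenius norm at most $2\|E\|_F$. □

**Lemma A.2.** *Let $\Phi:\mathbb R^p\to\mathbb R^{d\times d}$ be polynomial of degree at most $7d$. Then the set $\{\Phi(\theta)/\|\Phi(\theta)\|_F:\Phi(\theta)\ne0\}$ has a $1/d$-net of size at most $d^{Cp}$.*

*Proof.* Take a maximal $1/d$-separated subset, of size $H\le(3d)^{d^2}$. A uniformly random hyperplane through the origin separates a given pair of its points with probability at least $1/(\pi d)$. By a union bound, some $K=\max(p,\lceil Cd^4\rceil)$ hyperplanes avoid all the points and separate all pairs.

Composing their linear forms with $\Phi$ gives $K$ polynomials with at least $H$ strict sign patterns. By Warren (1968), $K\ge p$ polynomials of degree at most $\delta$ in $p$ variables have at most $(4e\delta K/p)^p$ strict sign patterns. Hence $H\le d^{Cp}$. □

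*Proof of Lemma 3.1.* The bound $C\sqrt d$ follows from $\mathbb E\|G\|_2\le2\sqrt d$.

For the other bound, let $X$ be $s$-sparse with singular values $\mu_1\ge\mu_2\ge\cdots$, extended by zeros, and put $\sigma_r^2=\sum_{j>r}\mu_j^2$. Below, $r$ and $r'$ range over powers of two, up to the first that is at least $d$.

Apply Lemma A.1 to $X^{\mathsf T}$ and the leading $\min(r,d)$ right singular vectors of $X$. This gives at most $4r$ columns of $X$ whose span leaves a squared residual of at most $5\sigma_r^2$. Let $F$ be a basis chosen from these columns. A second application, now to $X$ and $F$, gives
$$Y_r=F(F^{\mathsf T}WF)^{-1}F^{\mathsf T}WX,\qquad\|X-Y_r\|_F\le5\sigma_r,$$
where $W$ has at most $16r$ nonzero entries. If the span is trivial, take $Y_r=0$.

Put $U_1=Y_1$ and $U_r=Y_r-Y_{r/2}$, so that $X=\sum_rU_r$. Since $\sigma_r\le\sum_{r'\ge r}\sqrt{r'}\mu_{r'}$,
$$\sum_r\sqrt r\,\|U_r\|_F\le6\|X\|_F+C\sum_r\sqrt r\,\sigma_r\le6\|X\|_F+C\sum_{r'}r'\mu_{r'}\le C\|X\|_* .\tag{A.1}$$

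The matrix $Y_r$ depends only on the nonzero entries of $F$, of $W$, and of the rows of $X$ selected by $W$. These are at most $36rs$ numbers, and their positions can be chosen in at most $d^{Crs}$ ways. For fixed positions, Cramer's rule writes $Y_r$ as a polynomial matrix of degree at most $3d+1$ divided by a scalar polynomial of degree at most $3d$.

Hence $U_r$ is a scalar multiple of a value of one of $d^{Crs}$ fixed polynomial maps. Each map has degree at most $7d$ and at most $Crs$ variables. By Lemma A.2, every possible $U_r/\|U_r\|_F$ lies, up to sign, within $1/d$ of a deterministic set $\mathcal N_r$ of at most $d^{Crs}$ unit matrices.

Let $\xi=\max_r\max_{U\in\mathcal N_r}|\langle G,U\rangle|/\sqrt r$. Then
$$\mathbb P(\xi>u)\le\sum_r2\exp(Crs\log d-ru^2/2),$$
so $\mathbb E\xi\le C\sqrt{s\log d}$. By (A.1), every $s$-sparse $X$ satisfies $|\langle G,X\rangle|\le C(\xi+\|G\|_F/d)\|X\|_*$. Since $\mathbb E\|G\|_F\le d$, the lemma follows. □

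## B Proof of Lemma 3.2

Let $x$ stack all observations, and let $\Gamma$ be its covariance. Within a subject, the blocks of $\Gamma$ have norm at most $M\rho^{|t-t'|}$. Therefore
$$\|\Gamma\|_2\le M\min\{T,2/(1-\rho)\}\le2MT/T_* .$$

We use the standard decoupling of Gaussian quadratic forms. Let $x'$ be an independent copy of $x$. Then $y=(x+x')/\sqrt2$ and $y'=(x-x')/\sqrt2$ are also independent copies of $x$. For symmetric $B$ we have $x^{\mathsf T}Bx-x'^{\mathsf T}Bx'=2y'^{\mathsf T}By$. By Jensen's inequality, for any family of paths $B$ and any $p\ge1$,
$$\mathbb E\sup_B|\langle Z,B\rangle|^p\le2^p\,\mathbb E\sup_B|S(B)|^p,\qquad S(B)=\frac1T\sum_{i,t}y_{it}'^{\mathsf T}B_iy_{it}.\tag{B.1}$$
Given $y$, the process $S$ is centered Gaussian, with
$$\operatorname{Var}\{S(B)\mid y\}\le\frac{2M}{T_*}\cdot\frac1T\sum_{i,t}\|B_iy_{it}\|_2^2 .\tag{B.2}$$

Define the seminorm $f_I(v)=\{T^{-1}\sum_{i\in I,t}(v^{\mathsf T}y_{it})^2\}^{1/2}$. For a unit vector $v$, Gaussian concentration gives
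$$\mathbb P\big\{f_I(v)>\sqrt{M|I|}+u\sqrt{2M/T_*}\big\}\le e^{-u^2/2}.\tag{B.3}$$
Let $\Lambda$ be the maximum of $f_I(v)^2/\max(|I|,m)$ over all intervals and all unit vectors with at most $4s$ nonzero coordinates. Take a $1/2$-net on each support, or on the whole sphere if $s\log d>d$. This leaves at most $e^{C\ell}$ pairs $(I,v)$. Since $mT_*\ge\ell$, (B.3) gives $\mathbb E\Lambda\le CM$.

Let $\mathcal X$ be the set of symmetric $2s$-sparse matrices with nuclear norm at most one. Let $S_I(X)$ be the value of $S$ at the path equal to $X$ on $I$ and zero elsewhere. For $X,X'\in\mathcal X$, each row of $X-X'$ has at most $4s$ nonzero entries. So (B.2) gives
$$\operatorname{Var}\{S_I(X)-S_I(X')\mid y\}\le\omega_I^2\|X-X'\|_F^2,\qquad\omega_I^2=2M\Lambda\max(|I|,m)/T_* .$$

By the Sudakov–Fernique inequality and Lemma 3.1, $\sup_{\mathcal X}S_I/\omega_I$ has conditional mean at most $C\sqrt\ell$. Each $S_I(X)/\omega_I$ has conditional variance at most one, and $\mathcal X=-\mathcal X$. Gaussian concentration and a union bound over at most $n^2$ intervals give
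$$\mathbb E\big\{\max_I\sup_{\mathcal X}S_I^2/\omega_I^2\ \big|\ y\big\}\le C\ell .$$
By (B.1), $\mathbb E\zeta^2\le CM\,\mathbb E\Lambda\cdot\ell/T_*\le CM^2n\kappa$. □

## C Proof of Theorem 3.3

The loss is at most $M^2$, so we may assume $\kappa\le1$, and hence $m\le n$. Let $D=\widehat\Omega-\Omega$. The function $\operatorname{tr}(\Sigma_i\Theta)-\log\det\Theta$ is minimized at $\Omega_i$ and is $M^{-2}$-strongly convex on $0\prec\Theta\preceq M\mathbf I$. The optimality of $\widehat\Omega$ therefore gives
$$\|D\|^2\le2M^2|\langle Z,D\rangle|.\tag{C.1}$$

If $m=1$, Lemma 3.2 for single subjects and the inequality $\|D_i\|_*\le\sqrt d\|D_i\|_F$ give $|\langle Z,D\rangle|\le\zeta\sqrt{nd}\,\|D\|$. Thus $\mathbb E\mathcal L\lesssim n\kappa$. If $m\ge2$, this bound is trivial. It remains to treat the case
$$(V\kappa)^{2/3}\le\min(1,n\kappa).\tag{C.2}$$

Halve $\{1,\dots,n\}$ repeatedly, so that the intervals of level $j$ have length $\lfloor n2^{-j}\rfloor$ or $\lceil n2^{-j}\rceil$. Let $J=\lfloor\log_2(n/m)\rfloor$. The intervals of level $J$ have lengths in $[m,2m]$.

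For $\Theta\in\mathcal C$, let $\Theta^{(j)}$ equal $\Theta_{\min I}$ on each interval $I$ of level $j$. Let $v_I(\Theta)$ be the nuclear norm variation of $\Theta$ within $I$. At each level, $\sum_Iv_I(\Theta)\le Vd$. Fix $k=2^{j_0}$ with $0\le j_0\le J$. We bound three ranges of scales.

*Coarse scale.* For an interval $I$ of level $j_0$, the matrix $D_{\min I}$ is $2s$-sparse, and
$$\|D_{\min I}\|_*\le\sqrt d\min_{i\in I}\|D_i\|_F+v_I(\Omega)+v_I(\widehat\Omega).$$
Lemma 3.2 and the Cauchy–Schwarz inequality give
$$|\langle Z,D^{(j_0)}\rangle|\le\zeta\sqrt{dk}\,\|D\|+C\zeta\sqrt{n/k}\,Vd.\tag{C.3}$$

*Intermediate scales.* On an interval $I$ of level $j$, the path $\Theta^{(j+1)}-\Theta^{(j)}$ vanishes on the left half. On the right half it equals one $2s$-sparse matrix, of nuclear norm at most $v_I(\Theta)$. Hence
$$|\langle Z,\Theta^{(j+1)}-\Theta^{(j)}\rangle|\le\zeta\sqrt{\max(2n2^{-j},m)}\,Vd.\tag{C.4}$$
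The sum over $j_0\le j<J$ is at most $C\zeta\sqrt{n/k}\,Vd$.

*Fine scales.* Let $R=\sup_{\Theta\in\mathcal C}|\langle Z,\Theta-\Theta^{(J)}\rangle|$. Continuing (C.4) down to single subjects gives $R\le C\zeta\sqrt m\log(4m)Vd$. If $m=1$, this is absorbed in the bound for the intermediate scales. If $m\ge2$, then $m\le2n\kappa$, and
$$\mathbb ER/(nd)\lesssim V\kappa\log(2+n\kappa).$$

For growing paths the logarithm can be removed. On an interval $I$ of level $J$,
$$0\preceq\Theta_i-\Theta_i^{(J)}\preceq X_I:=\Theta_{\max I}-\Theta_{\min I}.$$
Since $\widehat\Sigma_i$ and $\Sigma_i$ are positive semidefinite,
$$\sum_{i\in I}|\langle Z_i,\Theta_i-\Theta_i^{(J)}\rangle|\le\sum_{i\in I}\langle Z_i+2\Sigma_i,X_I\rangle\le(\zeta\sqrt{2m}+4Mm)\operatorname{tr}X_I .$$
For $m\ge2$ this gives $\mathbb ER/(nd)\lesssim V\kappa\le(V\kappa)^{2/3}$.

Now apply the intermediate and fine bounds to both $\Omega$ and $\widehat\Omega$. Insert them and (C.3) in (C.1), and solve for $\|D\|$. Apart from the fine scale term for $m\ge2$, we obtain
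$$\mathbb E\mathcal L\lesssim\frac{k\,\mathbb E\zeta^2}n+\frac{V\,\mathbb E\zeta}{\sqrt{nk}}\lesssim k\kappa+V\sqrt{\kappa/k}.$$
Let $k_*=(V^2/\kappa)^{1/3}$. By (C.2), $k_*\le\min(1/\kappa,n)\le4\cdot2^J$. So $k$ can be chosen within a factor four of $\max(1,k_*)$. This gives $\kappa+(V\kappa)^{2/3}$ and proves both parts. □

## D Proof of Theorem 3.4

We first construct packings with bounded spectral norm. The trimming device is the one used for sparse random graphs by Le et al. (2017).

**Lemma D.1.** *Let $d\ge C$ and $2\le s\le d$. There is a set $\mathcal B$ of symmetric $(s-1)$-sparse matrices with zero diagonal such that $\log|\mathcal B|\ge cds\log(ed/s)$ and, for distinct $B,B'\in\mathcal B$,*
$$\|B\|_2\le1,\qquad\max_{a,a'}|B_{aa'}|\le C/\sqrt s,\qquad\|B-B'\|_F^2\ge cd .$$
*There is also such a set within one $(s-1)$-sparse pattern, with the size bound replaced by $\log|\mathcal B|\ge cds$.*

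*Proof.* Let $d'=\lfloor d/2\rfloor$, $q=\min(s-1,d')$ and $K=10^4$. Let $W$ be $d'\times d'$ with independent entries, each a random sign with probability $p=q/(Kd')$ and zero otherwise. Put $\mu=pd'^2$. Obtain $W'$ by setting to zero all rows and columns with more than $q$ nonzero entries.

Call $W$ *good* if the following hold:

- It has between $\mu/2$ and $2\mu$ nonzero entries.
- At most $\mu/100$ of them are lost in $W'$.
- $\|W'\|_{\infty\to1}:=\max_{u,v\in\{\pm1\}^{d'}}u^{\mathsf T}W'v\le3d'\sqrt q$.

Each condition fails with probability at most $0.1$. For the first, use Chebyshev's inequality. For the second, the expected loss is at most $2\mu/K$. For the third, condition on the pattern and apply Hoeffding's inequality to the $4^{d'}$ pairs $(u,v)$.

For a fixed good $W_0$, the probability that $W$ is within Hamming distance $\mu/4$ of $W_0$ is at most $2^{2\mu}p^{\mu/4}$. A maximal $\mu/4$-separated set of good matrices therefore has at least $\frac12(256p)^{-\mu/4}$ members. The logarithm of this number is at least $cds\log(ed/s)$.

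Grothendieck's factorization (see Tropp, 2009) states that $W'=D_1RD_2$, where $D_1,D_2$ are nonnegative diagonal matrices of unit Frobenius norm and $\|R\|_2\le2\|W'\|_{\infty\to1}$. Let $\eta=1/(200K)$. Set to zero the rows where $D_1^2>1/(\eta d')$ and the columns where $D_2^2>1/(\eta d')$. This removes at most $2\eta d'q=\mu/100$ entries and leaves spectral norm at most $6\sqrt q/\eta$.

The trimmed matrices remain $\mu/5$-separated. Divide each by $6\sqrt q/\eta$ and use it as the off-diagonal block of a symmetric matrix, adding a zero row and column if $d$ is odd. This gives the first set.

For the second set, put independent signs on a fixed $q$-regular bipartite pattern, and require only the third condition. A Hamming ball of radius $d'q/4$ has probability at most $e^{-d'q/8}$. The same packing and trimming argument applies. □

**Lemma D.2.** *To each precision matrix $\Omega$ with spectrum in $[1/2,2]$ one can assign an admissible VAR law $P_\Omega$ for one subject, so that $\mathrm{KL}(P_\Omega,P_{\Omega'})\le CT_*\|\Omega-\Omega'\|_F^2$.*

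*Proof.* The divergence for one observation is at most $C\|\Omega-\Omega'\|_F^2$. If $1-\rho>1/16$, take $A=0$.

Otherwise let $\beta=4(1-\rho)$ and $A=(\mathbf I-\beta\Omega)^{1/2}$. Then $\|A\|_2^2\le2\rho-1\le\rho^2$. The innovation covariance is $\Sigma-A\Sigma A=\beta\mathbf I$ for every $\Omega$. The square root is 1-Lipschitz on $[1/2,1]$, so $\|A-A'\|_F\le\beta\|\Omega-\Omega'\|_F$. Each transition adds
$$\frac{\mathbb E\|(A-A')x\|_2^2}{2\beta}\le\beta\|\Omega-\Omega'\|_F^2$$
to the divergence. □

*Proof of Theorem 3.4.* Split the subjects into $k\le n$ consecutive blocks of nearly equal size. Draw $B_1,\dots,B_k$ independently and uniformly from $\mathcal B$. On block $h$, set
$$\Omega_i=\{1+2\delta(h-1)\}\mathbf I+\delta B_h,\qquad k\delta\le1/2 .$$
This path is growing and has spectra in $[1/2,2]$. It satisfies (A2) if $2\delta(k-1)\le V$.

Only the data in block $h$ carry information on $B_h$. By Lemma D.2, their pairwise divergences are at most $CN\delta^2d/k$. This is below $\frac14\log|\mathcal B|$ when $\delta^2\le ck\kappa_0$. Fano's inequality then gives Bayes risk $\mathbb E\|\widehat\Omega_i-\Omega_i\|_F^2\ge c\delta^2d$ for every estimator and every $i$. So the minimax risk is at least $c\delta^2$.

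(1) Since constants may depend on $M$, assume $V\le1$. If $V^2<\kappa_0$, take $k=1$ and $\delta^2=c\min(1,\kappa_0)$. Otherwise take $k=\min\{n,\lfloor(V^2/\kappa_0)^{1/3}\rfloor\}$ and $\delta^2=ck\kappa_0$, so that $k\delta\le V/2$. In both cases $\delta^2\asymp\psi(\kappa_0,V)$.

(2) Constant paths belong to $\mathcal U(s)$, which gives the term $\min(1,\kappa_0)$. For the other term, repeat the argument of (1) with $V=1$, the second set in Lemma D.1, and $s/N$ in place of $\kappa_0$.

(3) Use $\Omega_i=\mathbf I+\delta B_h$, with $k=\min\{n,\lceil(s/\kappa_0)^{1/3}\rceil\}$ and $\delta^2=c\min(1,k\kappa_0)$. The spectra lie in $[1/2,2]$, and each entry has variation at most $C(k-1)\delta/\sqrt s\le M$. The same application of Fano's inequality gives the result. □

## E Proof of Theorem 3.5

We first show that $\mathcal P_\Theta$ has few degrees of freedom at every node, yet nearly preserves the true path. The error of $\Theta$ enters the bias with an arbitrarily small coefficient, which makes the iteration contract.

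**Lemma E.1.** *For $\Theta,\Omega\in\mathcal K$,*
$$\sum_I(\mathbf I-Q_I)\preceq C2^bk\,\mathbf I,\qquad\|\Omega-\mathcal P_\Theta\Omega\|^2\le CM^2\frac{nd}{k^2}+C2^{-b}\|\Theta-\Omega\|^2 .$$
*If $k\ge n$, then $\mathcal P_\Theta$ is the identity.*

*Proof.* The last claim holds by definition. At each level, the matrices $\Delta_I(\Theta)$ are positive semidefinite, and their sum telescopes to at most $2M\mathbf I$.

There are at most $2^{b+1}k$ intervals with $2^j<2^bk$. For the others, $\mathbf I-Q_I\preceq\Delta_{I^*}(\Theta)/\lambda_j$. Level $j$ therefore contributes at most $2^{b+1}M\lambda_j^{-1}\mathbf I$. Summing the geometric series proves the first claim.

The Haar coefficients of $\Omega$ are $\frac12\sqrt{|I|}\,H_I$, where $H_I\succeq0$ is the difference between the averages on the two halves of $I$. Fix $I^*$. Its $2^b$ descendants of level $j$ share one projector $Q$, and growth gives $\sum_IH_I\preceq\Delta_{I^*}(\Omega)$. Inner products of positive semidefinite matrices are nonnegative, so
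$$\sum_I\|QH_IQ\|_F^2\le\|Q\Delta_{I^*}(\Omega)Q\|_F^2\le2\lambda_j\operatorname{tr}\Delta_{I^*}(\Theta)+2\|\Delta_{I^*}(E)\|_F^2 .$$
Here $E=\Omega-\Theta$ is extended by zero. Multiply by $|I|/4=2^{-b}|I^*|/4$ and sum over $I^*$ and $j$. The first terms contribute at most
$$Mnd\sum_{j:\,2^j\ge k}2^{-j}\lambda_j\le CM^2nd/k^2 .$$

For the second terms, it suffices to prove that $\sum_I|I|\Delta_I(f)^2\le C\|f\|_2^2$ for every scalar sequence $f$ extended by zero. Write the orthogonal decomposition $f=\sum_{j'}f_{j'}$. Here $f_0$ is the mean, and $f_{j'}$ is the difference between the averages at levels $j'$ and $j'-1$.

For $I$ of level $j$, we have $\Delta_I(f_{j'})=0$ if $j'>j$. If $j'\le j$, then $\Delta_I(f_{j'})$ is a sum of at most two jumps of $f_{j'}$, and each jump occurs for at most two such $I$. The squared jumps of $f_{j'}$ sum to at most $4\cdot2^{j'}\|f_{j'}\|_2^2/n$. Hence
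$$\Big\{\sum_{I\text{ of level }j}|I|\Delta_I(f)^2\Big\}^{1/2}\le4\sum_{j'\le j}2^{(j'-j)/2}\|f_{j'}\|_2 .$$
Young's convolution inequality completes the proof. □

**Lemma E.2.** *Fix $\Theta\in\mathcal K$, a round $l$ with $T_l(1-\rho)\ge g$, and an entry $(a,a')$. Let $\xi\in\mathbb R^n$ be the trajectory of that entry in $\mathcal P_\Theta(\widehat\Sigma^{[l]}-\Sigma)$. If $C_1$ is large enough in terms of $M$ and $b$, then $\mathbb P(\|\xi\|_2>\tau_l)\le e^{-6g}$.*

*Proof.* We use (B.1)–(B.3) for a block of length $T_l$. Listing subjects twice at most doubles $\|\Gamma\|_2$, which affects only constants.

Let $E=(e_ae_{a'}^{\mathsf T}+e_{a'}e_a^{\mathsf T})/2$. For $\beta\in\mathbb R^n$, let $B(\beta)$ be the image under $\mathcal P_\Theta$ of the path $(\beta_iE)_i$. Then $\beta^{\mathsf T}\xi=\langle\widehat\Sigma^{[l]}-\Sigma,B(\beta)\rangle$.

Define the symmetric $n\times n$ matrix $K$ by $\beta^{\mathsf T}K\beta=\|B(\beta)\|^2$, so that $0\preceq K\preceq\mathbf I$. Computing its trace in the Haar basis gives
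$$\operatorname{tr}K\le1+2\sum_I\{(\mathbf I-Q_I)_{aa}+(\mathbf I-Q_I)_{a'a'}\}.$$
By Lemma E.1 and $\operatorname{tr}K\le n$, we get $\operatorname{tr}K\le C2^b\min(n,k_l)$.

For every $\beta$, the rows of $B_i(\beta)$ lie in
$$F_i=\operatorname{span}\{e_a,\ e_{a'},\ Q_Ie_a,\ Q_Ie_{a'}:I\ni i\},$$
which has dimension at most $2+2\log_2n$. Let $\Lambda$ be the maximum of $f_{\{i\}}(v)^2$ over all $i$ and all unit $v\in F_i$. Put $p=6g$. By (B.3), a $1/2$-net in each $F_i$, and $T_l(1-\rho)\ge g$, we have $(\mathbb E\Lambda^{p/2})^{1/p}\le C\sqrt M$.

Given $y$, the linear form $\beta\mapsto S\{B(\beta)\}$ is represented by a centered Gaussian vector. By (B.2), its covariance is at most $CM\Lambda K/\{T_l(1-\rho)\}$. Now (B.1), applied over all unit $\beta$, and Gaussian concentration give
$$(\mathbb E\|\xi\|_2^p)^{1/p}\le CM\,\frac{\sqrt{\operatorname{tr}K}+\sqrt p}{\sqrt{T_l(1-\rho)}}\le\tau_l/e .$$
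Markov's inequality finishes the proof. □

*Proof of Theorem 3.5.* The loss is at most $M^2$, so assume $s\le N$. The claimed bound is at least $c/(nT)$, so events of probability $\lesssim1/(nT)$ can be ignored. Listing subjects twice changes the loss by at most a factor of two.

We first reduce to independent time blocks. The canonical correlations between observations $h$ steps apart are at most $M\rho^h$. By the Markov property, the divergence between the joint law of the blocks and the product of their laws is a sum of at most $nL$ mutual informations across gaps. Each of these is at most $dM^2\rho^{2h}$, where $h\ge T/(2L)$. For large $C_2$, Pinsker's inequality bounds the total variation distance by $1/(nT)$. We may thus treat the blocks as independent.

For large $C_2$ we also have $T_l(1-\rho)\ge g$ in every round. Apply Lemma E.2 conditionally on the earlier blocks, with a union bound over entries and rounds. We may then assume that every noise trajectory in round $l$ has norm at most $\tau_l$.

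Let $\Theta$ be the input to round $l$, and put $\alpha=M^{-4}$. On matrices with spectra in $[M^{-1},M]$, the Hessian of $-\log\det$ has eigenvalues in $[M^{-2},M^2]$. Hence the noiseless step $Y=\Theta-M^{-2}(\Sigma-\Theta^{-1})$ satisfies $\|Y-\Omega\|\le(1-\alpha)\|\Theta-\Omega\|$. Choosing $b$ large in terms of $M$, Lemma E.1 gives
$$\|\mathcal P_\Theta Y-\Omega\|\le(1-\alpha/2)\|\Theta-\Omega\|+CM\frac{\sqrt{nd}}{k_l}\,1\{k_l<n\}.\tag{E.1}$$

The input to $\mathcal T_{\tau_l}$ is $\mathcal P_\Theta Y-\Xi$, where $\Xi=M^{-2}\mathcal P_\Theta(\widehat\Sigma^{[l]}-\Sigma)$. The path $\mathcal T_{\tau_l}(\Omega-\Xi)$ vanishes outside the common pattern. On each of the at most $sd$ trajectories within the pattern, it differs from $\Omega$ by at most $2\tau_l$. Both $\mathcal T_{\tau_l}$ and $\Pi_{\mathcal K}$ are nonexpansive, and $\Omega\in\mathcal K$. So the output of the round is within
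$$\|\mathcal P_\Theta Y-\Omega\|+2\tau_l\sqrt{sd}$$
of $\Omega$.

Let $\varepsilon_l^2$ be the loss after round $l$. Since $k_l^{-2}\le k_l\kappa_l$, (E.1) yields
$$\varepsilon_l\le(1-\alpha/2)\,\varepsilon_{l-1}+C_3\sqrt{\{\min(n,k_l)+g\}\kappa_l},$$
where $C_3$ depends only on $M$. Moreover $\kappa_l\le16(L-l+1)^2s/N$, so
$$\{\min(n,k_l)+g\}\kappa_l\le C(L-l+1)^2\{\psi(s/N,1)+gs/N\}.$$
Finally, $\varepsilon_0\le M$, $(1-\alpha/2)^L\le1/(nT)$, and $\sum_{h\ge0}(h+1)(1-\alpha/2)^h\lesssim1$. Unrolling the recursion gives $\varepsilon_L^2\lesssim\psi(s/N,1)+gs/N$.

The bound is unchanged if each projection is replaced by a point of $\mathcal K$ within distance $1/(nT)$ of it, which can be computed in polynomial time. □

## References

Alon, N., Balla, I., Gishboliner, L., Mond, A., and Mousset, F. (2020). The minrank of random graphs over arbitrary fields. *Israel Journal of Mathematics*.

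Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Boutsidis, C., Drineas, P., and Magdon-Ismail, M. (2014). Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*.

Boutsidis, C. and Woodruff, D. P. (2017). Optimal CUR matrix decompositions. *SIAM Journal on Computing*.

Cai, T. T., Liu, W., and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Annals of Statistics*.

Calvin, J. A. and Dykstra, R. L. (1991). Maximum likelihood estimation of a set of covariance matrices under Löwner order restrictions with applications to balanced multivariate variance components models. *Annals of Statistics*.

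Chatterjee, S., Guntuboyina, A., and Sen, B. (2018). On matrix estimation under monotonicity constraints. *Bernoulli*.

Chen, X., Xu, M., and Wu, W. B. (2013). Covariance and precision matrix estimation for high-dimensional time series. *Annals of Statistics*.

Golovnev, A., Regev, O., and Weinstein, O. (2018). The minrank of random graphs. *IEEE Transactions on Information Theory*.

Kolar, M. and Xing, E. P. (2012). Estimating networks with jumps. *Electronic Journal of Statistics*.

Le, C. M., Levina, E., and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures and Algorithms*.

Lu, J., Kolar, M., and Liu, H. (2018). Post-regularization inference for time-varying nonparanormal graphical models. *Journal of Machine Learning Research*.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Annals of Statistics*.

Qiu, H., Han, F., Liu, H., and Caffo, B. (2016). Joint estimation of multiple graphical models from high dimensional time series. *Journal of the Royal Statistical Society, Series B*.

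Rothman, A. J., Bickel, P. J., Levina, E., and Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics*.

Tropp, J. A. (2009). Column subset selection, matrix factorization, and eigenvalue optimization. *SODA*.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Annals of Statistics*.

Zhou, S., Lafferty, J., and Wasserman, L. (2010). Time varying undirected graphs. *Machine Learning*.
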